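# COUPLING THE LOCAL BOOTSTRAP: WHEN ARE SIMULTANEOUS BANDS FOR CONDITIONAL QUANTILES CONSERVATIVE?

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The local bootstrap prescribes the law of the resample from each neighborhood, but not the joint law of the resamples from several neighborhoods. We study all joint laws that do not depend on the responses, under smoothness and undersmoothing conditions. Every one of them gives an asymptotically conservative symmetric band for a single conditional quantile, simultaneously over numbers of neighbors in a range of bounded ratio. For a finite pattern of overlapping windows, this guarantee holds for all cell sizes, band shapes and confidence levels if and only if the incidence matrix is strongly unimodular. Three nearest neighbor windows can violate it at any confidence level. Exchangeable couplings remain conservative when the quantile level varies and the center moves in a shrinking neighborhood. The proofs rest on a necessary and sufficient determinant condition for one centered Gaussian law to dominate another on all symmetric rectangles.

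*AMS Subject Classifications:* 62G09, 62G15, 60E15.

*Keywords and Phrases:* conditional quantile, nearest neighbor estimator, local bootstrap, coupling, Bahadur representation, Gaussian comparison, strongly unimodular matrix.

## 1. INTRODUCTION

Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of a random pair $(X,Z)$ in $R^2$. Write $G(z|x)$ for the conditional distribution function (d.f.) of $Z$, and put

$$\xi_p(x)=\inf\{z:G(z|x)\ge p\},\qquad 0<p<1. \tag{1.1}$$

Bhattacharya and Gangopadhyay (1990) estimated $\xi_p(x_0)$ by a sample quantile of the responses at the $k$ nearest neighbors of $x_0$. Gangopadhyay and Sen (1988) showed that resampling these $k$ responses gives a valid confidence interval when $k$ grows somewhat more slowly than $n^{4/5}$. Later work on intervals from a single neighborhood includes Goldman and Kaplan (2017) and Bugni, Canay and Kim (2026).

Gangopadhyay and Sen also state, in their Theorem 2.6, a Wiener limit for the bootstrap estimator as a process in $k$. Such a limit would justify a band simultaneous in $k$. Their resampling scheme, however, specifies only a law for each separate $k$. The proof uses one sequence of transformed variables for all $k$, and so tacitly selects a joint law. Other natural joint laws do not have that limit (see Section 6). We therefore ask: *if every resample has the right marginal law, can the way in which the resamples are coupled make a simultaneous band undercover?*

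Existing simultaneous methods each use one prescribed construction. Armstrong and Kolesár (2018) take critical values from the limiting process in the bandwidth. Multiplier methods give each observation the same weight in every subsample (Holmes, Kojadinovic and Quessy, 2013). We know of no result that covers all couplings.

A coupling that ignores the responses can only lower the limiting covariances. For one-sided bands, Slepian's (1962) inequality then applies. For two-sided bands, lowering a covariance can move the probability in either direction. Šidák (1968) treated correlations shrunk by factors of product form. Royen's (2014) proof of the Gaussian correlation inequality works along a path of covariance matrices on which all principal minors are monotone. An arbitrary coupling supplies neither structure.

We show that the two-sided comparison is decided by a determinant inequality between the two covariance matrices alone (Theorem 3.1). The proof adapts the doubling argument for Gaussian extremizers (Lieb, 1990). Nakamura and Tsuji (2024) developed that argument for even log-concave functions with two-sided Hessian bounds, and Milman (2025) derived the correlation inequality from their work. We apply it to the ratio of two arbitrary Gaussian integrals. We have not seen the resulting criterion stated elsewhere.

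Section 2 gives the assumptions and the answer to the question. Section 3 contains the Gaussian comparisons, and Section 4 a Bahadur representation valid for every coupling. These are combined in Section 5, and Section 6 has some remarks.

## 2. THE MAIN RESULTS

Fix $x_0$ and a compact interval $\Pi\subset(0,1)$, possibly a single point. The following conditions are in force throughout.

**[A1]** The density of $X$ is positive and Lipschitz near $x_0$.

**[A2]** There is an open interval $J$ containing $\xi_p(x_0)$ for all $p\in\Pi$, with the following property. For $z\in J$ and $x$ near $x_0$, the conditional density $g(z|x)$ is Lipschitz in $(x,z)$ and bounded away from zero, and $G_{xx}(z|x)$ exists and is bounded.

**[A3]** $K=K_n\to\infty$ and $K=o(n^{4/5})$.

Relabel the $K$ observations nearest to $x_0$ as $1,\dots,K$. A *window* is a set $A$ of these labels, chosen using only the $X_i$. A local bootstrap sample from $A$ consists of $|A|$ independent uniform draws from $A$. Let $W_{Ai}$ count the draws of $i$. Define

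$$\hat G_A(z)=\frac1{|A|}\sum_{i\in A}1(Z_i\le z),\quad \hat G_A^*(z)=\frac1{|A|}\sum_{i\in A}W_{Ai}1(Z_i\le z),\quad \bar G_A(z)=\frac1{|A|}\sum_{i\in A}G(z|X_i). \tag{2.1}$$

A *coupling* is any joint law of the vectors $W_A$ with these multinomial marginals, under which they are independent of the $Z_i$ given the $X_i$. It may depend on $n$ and on the $X_i$, and it need not converge. It is *exchangeable* if, for any two windows $A,A'$, the conditional law of $(W_A,W_{A'})$ given the $X_i$ is unchanged by permuting the labels in $A\cap A'$.

We consider three families of pairs $(A,p)$, $p\in\Pi$, each indexed by a compact set $\Theta$.

**(N) Nested windows.** Here $p$ is fixed and $\Theta=[a,1]$, with $0<a<1$. The window with index $t$ consists of the $[Kt]$ nearest neighbors of $x_0$.

**(F) A finite pattern.** Here $p$ is fixed and $\Theta=\{1,\dots,m\}$. The labels are partitioned into cells $I_1,\dots,I_L$ of nonrandom sizes, with $|I_l|/K\to\lambda_l>0$. Given a 0–1 matrix $B=(b_{jl})$ with distinct nonzero rows, the $j$th window is the union of the cells with $b_{jl}=1$.

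**(L) Windows on the line.** Here the labels follow the increasing order of the $X_i$, and $\Theta$ is a nonempty compact subset of $\{(s,t,p):0\le s<t\le1,\ p\in\Pi\}$. The window is $\{i:Ks<i\le Kt\}$. It consists of the nearest neighbors of the midpoint of its extreme covariates.

For $\theta\in\Theta$, let $\hat\xi_\theta$, $\hat\xi_\theta^*$ and $\xi_\theta$ be the $p$-quantiles of the three d.f.'s in (2.1). Given a positive continuous function $w$ on $\Theta$, put

$$T=\sup_\theta\frac{\sqrt K\,|\hat\xi_\theta-\xi_\theta|}{w(\theta)},\qquad T^*=\sup_\theta\frac{\sqrt K\,|\hat\xi^*_\theta-\hat\xi_\theta|}{w(\theta)}. \tag{2.2}$$

Let $P^*$ denote probability given the data. For $0<\alpha<1$, let $\hat c=\inf\{c:P^*(T^*\le c)\ge1-\alpha\}$. The bootstrap band is $\hat\xi_\theta\pm\hat c\,w(\theta)/\sqrt K$, and its coverage is

$$\pi_n=P(T\le\hat c). \tag{2.3}$$

The band is *conservative* if $\liminf\pi_n\ge1-\alpha$. It *undercovers* if $\limsup\pi_n<1-\alpha$. By Lemma 4.1, all results below remain true when $\xi_\theta$ is replaced by $\xi_p(x_0)$ in (N), or by $\xi_p$ at the midpoint of the window in (L).

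**THEOREM 2.1.** *Under* [A1]–[A3], *the band for family* (N) *is conservative for every coupling, every $w$ and every $\alpha$.*

The next theorem identifies the property of nested windows that is responsible. A 0–1 matrix is *strongly unimodular* if each of its nonsingular square submatrices can be made triangular by permuting rows and columns (Crama, Hammer and Ibaraki, 1986).

**THEOREM 2.2.** *Assume* [A1]–[A3] *and consider family* (F).

*(a) If $B$ is strongly unimodular, the band is conservative for all $(\lambda_l)$, $w$ and $\alpha$, and for every coupling.*

*(b) If $B$ is not strongly unimodular, there are $(\lambda_l)$, $w$, $\alpha$ and a coupling for which the band undercovers.*

**THEOREM 2.3.** *Assume* [A1]–[A3] *and consider family* (L).

*(a) For every exchangeable coupling, the band is conservative for all $\Theta$, $w$ and $\alpha$.*

*(b) For every $\alpha\in(0,1)$, there are three windows with a common $p$, a function $w$ and a coupling for which the band undercovers.*

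Finally, the bound $1-\alpha$ is attained, and the coverage does depend on the coupling.

**THEOREM 2.4.** *Under* [A1]–[A3], *each of the three families has an exchangeable coupling for which $\pi_n\to1-\alpha$ for all $w$ and $\alpha$. In family* (N), *independent resampling of distinct windows gives $\pi_n\to1$.*

## 3. COMPARISON OF GAUSSIAN LAWS ON SYMMETRIC RECTANGLES

Let $\gamma_\Gamma$ be the centered Gaussian law with covariance matrix $\Gamma$, which may be singular. A *rectangle* will mean a set $Q=\prod_j[-c_j,c_j]$ with $0<c_j<\infty$.

**THEOREM 3.1.** *For $m\times m$ covariance matrices $\Gamma,\Gamma_0$ with positive diagonals, the following are equivalent:*

*(i) $\gamma_\Gamma(Q)\le\gamma_{\Gamma_0}(Q)$ for every rectangle $Q$;*

*(ii) $\det(I+D\Gamma)\ge\det(I+D\Gamma_0)$ for every diagonal matrix $D$ with nonnegative entries.*

*In particular,* (i) *holds if every principal minor of $\Gamma$ is at least the corresponding minor of $\Gamma_0$.*

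*Proof.* Let $\eta,\eta'\sim\gamma_\Gamma$ and $\zeta,\zeta'\sim\gamma_{\Gamma_0}$ be independent. Recall that

$$E\exp(-\tfrac12\eta^TD\eta)=\det(I+D\Gamma)^{-1/2}. \tag{3.1}$$

For $d>0$, the function $e^{-dx^2/2}$ is a mixture of indicators of symmetric intervals. So (i) implies (ii), with zero entries of $D$ handled by continuity.

Assume (ii) and fix $\Lambda>0$. Let $\mathcal V$ be the set of functions $V(x)=\sum_jv_j(x_j)$ such that each $v_j$ is even and convex, $v_j(0)=0$, and $v_j'$ is $\Lambda$-Lipschitz. By the Arzelà–Ascoli theorem applied to the $v_j'$, this set is compact under locally uniform convergence. Since $V\ge0$, the ratio

$$\rho(V)=Ee^{-V(\eta)}\big/Ee^{-V(\zeta)}$$

is continuous on $\mathcal V$. It therefore attains a maximum $\rho$.

For $V\in\mathcal V$ and $a\in R^m$, define

$$H(a,x)=\exp\Big\{-V\Big(\frac{a+x}{\sqrt2}\Big)-V\Big(\frac{a-x}{\sqrt2}\Big)\Big\},\qquad V_a(x)=-\log\frac{H(a,x)}{H(a,0)}.$$

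Then $V_a\in\mathcal V$. Indeed, its summands are even and vanish at zero, and their second derivatives are a.e. averages of two values of $v_j''$. Also $H(a,x)=H(x,a)$, because $V$ is even.

The vectors $(\eta\pm\eta')/\sqrt2$ are independent copies of $\eta$, and likewise for $\zeta$. Apply the definition of $\rho$ first in the second argument of $H$ and then in the first. This gives

$$(Ee^{-V(\eta)})^2=EH(\eta,\eta')\le\rho\,EH(\eta,\zeta')\le\rho^2EH(\zeta,\zeta')=\rho^2(Ee^{-V(\zeta)})^2. \tag{3.2}$$

If $V$ is a maximizer, the two ends of (3.2) are equal. The first inequality is then an equality, so $V_a$ is a maximizer for $\gamma_\Gamma$-almost every $a$. The map $a\mapsto\rho(V_a)$ is continuous, and $0$ lies in the support of $\gamma_\Gamma$. Hence

$$V\text{ is a maximizer}\quad\Longrightarrow\quad V_0(x)=2V(x/\sqrt2)\text{ is a maximizer}. \tag{3.3}$$

Take a maximizer $V$. Each $\eta_j$ has a density, and each $v_j'$ is differentiable a.e. We may thus choose $a$ so that $V_a$ is a maximizer and all the numbers $d_j=v_j''(a_j/\sqrt2)\ge0$ exist. With $D=\mathrm{diag}(d_j)$,

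$$V_a(x)=\tfrac12x^TDx+o(|x|^2)\qquad(x\to0).$$

By (3.3), $2^NV_a(2^{-N/2}x)$ is a maximizer for every $N$. So is its limit $\frac12x^TDx$. Now (3.1) and (ii) give $\rho\le1$.

To obtain (i), take $v_j(x)=\frac\Lambda2(|x|-c_j)_+^2$ and let $\Lambda\to\infty$. The last assertion follows from the expansion $\det(I+D\Gamma)=\sum_S\det(\Gamma_{S,S})\prod_{j\in S}d_j$. ∎

Write $\circ$ for the entrywise product. Oppenheim's (1930) inequality states that $\det(R\circ\Gamma)\ge\det\Gamma\prod_jR_{jj}$ for positive semidefinite $R$ and $\Gamma$. Applying it to principal submatrices, we obtain

$$\gamma_{R\circ\Gamma}(Q)\le\gamma_\Gamma(Q)\qquad\text{for every correlation matrix }R. \tag{3.4}$$

Šidák's inequality is the case $R_{jk}=r_jr_k$ for $j\ne k$. The Gaussian correlation inequality is the case where $R$ is block diagonal with two blocks of ones.

Now fix an incidence matrix $B$, with columns $b_l$, and positive masses $\lambda_l$. Put

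$$\Gamma_0=\sum_l\lambda_lb_lb_l^T. \tag{3.5}$$

Call $\Gamma=\sum_lM_l$ *admissible* if each $M_l$ is positive semidefinite with diagonal $\lambda_lb_l$. Call it *Poisson admissible* if each $M_l/\lambda_l$ is the covariance matrix of a vector $(b_{jl}N_{jl})_j$ in which every $N_{jl}$ is Poisson(1). Scaling all masses by one factor only rescales the rectangles, so in this section they need not sum to one.

**Lemma 3.1.** *If $B$ is strongly unimodular and $\Gamma$ is admissible, then $\gamma_\Gamma(Q)\le\gamma_{\Gamma_0}(Q)$ for every rectangle $Q$.*

*Proof.* Write $M_l=\sum_\nu u_{l\nu}u_{l\nu}^T$. Then $\sum_\nu u_{l\nu}(j)^2=\lambda_lb_{jl}$, so $u_{l\nu}$ vanishes wherever $b_l$ does.

Fix a set $S$ of rows. By the Cauchy–Binet formula, $\det\Gamma_{S,S}$ is the sum of the squared determinants formed from $|S|$ of the vectors $u_{l\nu}$, restricted to $S$. Keep only the terms in which the indices $l$ are distinct and form a set $C$ with $B_{S,C}$ nonsingular.

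After permutation, such a $B_{S,C}$ is triangular, with ones in the diagonal positions $(j(l),l)$. The corresponding term is therefore $\prod_{l\in C}u_{l\nu_l}(j(l))^2$. Summing over the $\nu_l$ gives $\prod_{l\in C}\lambda_l$. Hence

$$\det\Gamma_{S,S}\ge\sum_{|C|=|S|}(\det B_{S,C})^2\prod_{l\in C}\lambda_l=\det(\Gamma_0)_{S,S},$$

and Theorem 3.1 applies. ∎

The counterexamples use the following triple $(N_1,N_2,N_3)$. Start with three equal Poisson(1) variables. Move probability $1/6$ from each of $(0,0,0)$, $(1,1,1)$, $(2,2,2)$ to $(0,0,1)$, $(2,1,0)$, $(1,2,2)$, respectively. This is possible because $1/6<1/(2e)$, and it leaves the marginals unchanged. At the three new points, $N_1+N_3-2=N_2-1$. Consequently

$$\mathrm{Var}\{N_1+(\delta-2)N_2+N_3\}=\delta^2-\tfrac13(2\delta-1)<\delta^2\qquad(\delta\ge1). \tag{3.6}$$

**Lemma 3.2.** *If $B$ is not strongly unimodular, there are positive masses, a Poisson admissible $\Gamma$ and a rectangle $Q$ with $\gamma_\Gamma(Q)>\gamma_{\Gamma_0}(Q)$.*

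*Proof.* Let $B'=B_{S,C}$ have the least order among the nonsingular submatrices that cannot be made triangular. Order its rows so that $\delta=\det B'\ge1$. By minimality, its cofactors $y_{jl}$ lie in $\{0,1,-1\}$. Every row and every column of the matrix $(b_{jl}y_{jl})$ sums to $\delta$.

We claim that some column of this matrix has two entries equal to $1$. Otherwise $\delta=1$ and the matrix is a permutation matrix. After reordering, $B'$ then has unit diagonal, and deleting any row together with the matching column leaves a nonsingular matrix. By minimality that matrix can be made triangular, so its diagonal gives the only nonzero term in its determinant.

Consider the directed graph of the off-diagonal ones of $B'$. By the last sentence, no cycle omits a vertex. There is a cycle, since $B'$ cannot be made triangular. The graph is therefore one cycle through all the vertices, as any further arc would create a shorter cycle. This gives $|\det B'|\in\{0,2\}$, a contradiction. The claim follows.

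Let $l$ be such a column. Give it mass $\epsilon$, give the other columns in $C$ mass $1$, and for the moment give the remaining columns mass $0$. In column $l$, assign $N_1$ and $N_3$ to two rows with $b_{jl}y_{jl}=1$, and $N_2$ to all other rows. In every other column, use one Poisson variable for all rows.

On $S$, the columns of $C\setminus\{l\}$ contribute a singular matrix whose adjugate is $yy^T$, where $y=(y_{jl})_{j\in S}$. Thus

$$\det\Gamma_{S,S}=\epsilon\,\mathrm{Var}\{N_1+(\delta-2)N_2+N_3\}+O(\epsilon^2),\qquad \det(\Gamma_0)_{S,S}=\epsilon\delta^2.$$

By (3.6), the first determinant is the smaller when $\epsilon$ is small. This persists when the remaining columns receive sufficiently small positive masses. Condition (ii) of Theorem 3.1 now fails when $d_j=d\,1(j\in S)$ and $d$ is large. Hence (i) fails. ∎

**Lemma 3.3.** *Let $B$ have rows $(1,1,0)$, $(1,1,1)$, $(0,1,1)$. For every $\alpha\in(0,1)$, there are positive masses, a Poisson admissible $\Gamma$ and a rectangle $Q$ such that*

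$$\gamma_{\Gamma_0}(Q)<1-\alpha<\gamma_\Gamma(Q). \tag{3.7}$$

*Proof.* Take masses $(1,\epsilon,1)$. Use the triple above in the middle column and equal variables in each outer column. Both Gaussian laws are then laws of vectors of the form

$$\eta=(a_1,\ a_1+a_3,\ a_3)+\sqrt\epsilon\,(\beta_1,\beta_2,\beta_3).$$

Here $a_1$, $a_3$ and the Gaussian vector $\beta$ are independent, and all five variables are standard normal. The variance $v$ of $\beta_1-\beta_2+\beta_3$ is $1$ for $\Gamma_0$. By (3.6), it is $2/3$ for $\Gamma$.

Let $Q_u$ have half-sides $(u,2u,u)$. The probability $P(|\eta_1|\le u,|\eta_3|\le u)$ is a smooth even function of $\mathrm{Cov}(\eta_1,\eta_3)$. It therefore equals $P(|\eta_1|\le u)^2+O(\epsilon^2)$.

Given $\beta$, the event $\{\eta_1\le u,\ \eta_3\le u,\ \eta_2>2u\}$ places $(a_1,a_3)$ in a triangle of area $\epsilon(\beta_2-\beta_1-\beta_3)_+^2/2$. This triangle shrinks to $(u,u)$ as $\epsilon\to0$. The opposite corner is symmetric. With $\phi$ the standard normal density, dominated convergence gives

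$$P(\eta\in Q_u)=P(|\eta_1|\le u)^2-\tfrac12\epsilon v\,\phi(u)^2+o(\epsilon),$$

locally uniformly in $u>0$. Hence $\gamma_\Gamma(Q_u)-\gamma_{\Gamma_0}(Q_u)=\epsilon\phi(u)^2/6+o(\epsilon)$.

The solution $u_\epsilon$ of $\gamma_{\Gamma_0}(Q_u)=1-\alpha$ has a finite positive limit as $\epsilon\to0$. Fix a small $\epsilon$, and take $u$ slightly below $u_\epsilon$. ∎

## 4. BAHADUR REPRESENTATION FOR COUPLED BOOTSTRAP QUANTILES

For large $n$, each family has at most $K^2$ distinct windows, and their sizes are at least a fixed multiple of $K$. Let $h$ be the distance from $x_0$ to its $(K+1)$th neighbor. By [A1] and [A3],

$$h=O_P(K/n)=o_P(K^{-1/4}). \tag{4.1}$$

Since $G$ and $G_{xx}$ are bounded, $G_x$ is bounded near $x_0$. Hence $\xi_\theta-\xi_p(x_0)=O(h)$, uniformly in $\theta$.

**Lemma 4.1.** *Let $x=x_0$ in family* (N), *and let $x$ be the midpoint of the window in family* (L). *Then $\sup_\theta|\xi_\theta-\xi_p(x)|=o_P(K^{-1/2})$.*

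*Proof.* Given $h$, the $K$ nearest covariates, taken in random order, are independent with density $(1+O(h))/(2h)$ on $[x_0-h,x_0+h]$. Their empirical d.f. has uniform error $O_P(K^{-1/2})$. Each window is cut out by a subinterval symmetric about $x$. Integration by parts therefore gives

$$|A|^{-1}\sum_{i\in A}(X_i-x)=O_P(h^2+hK^{-1/2})$$

uniformly. By Taylor's formula, $\bar G_A(\xi_p(x))-p$ has the same order. The result follows from (4.1) and the lower bound on $g$. ∎

From now on we condition on the covariates. By passing to almost surely convergent subsequences, we may treat them as nonrandom, with $h=o(K^{-1/4})$. Write $Z_i=G^{-1}(U_i|X_i)$, where the $U_i$ are independent uniform variables, independent of the weights. Put $g_p=g(\xi_p(x_0)|x_0)$ and $e_i(p)=p-1(U_i\le p)$, and define

$$S_\theta=K^{-1/2}\sum_{i\in A}e_i(p),\qquad S^*_\theta=K^{-1/2}\sum_{i\in A}(W_{Ai}-1)e_i(p). \tag{4.2}$$

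The next lemma follows the method of Bahadur (1966) and of Gangopadhyay and Sen (1988). We include the proof to show that only the marginal laws of the resamples enter.

**Lemma 4.2.** *For every coupling, uniformly in $\theta$,*

$$\frac{|A|g_p}{\sqrt K}(\hat\xi_\theta-\xi_\theta)=S_\theta+o_P(1),\qquad \frac{|A|g_p}{\sqrt K}(\hat\xi^*_\theta-\hat\xi_\theta)=S^*_\theta+o_P(1). \tag{4.3}$$

*Moreover, $\sup_\theta(|S_\theta|+|S^*_\theta|)\le\log K$ with probability tending to one.*

*Proof.* For the last assertion, apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to each window and each resample, and take a union bound.

For $|z-\xi_p(x_0)|\le K^{-1/4}$, put $d_i=1(Z_i\le z)-1(U_i\le p)$. This vanishes unless $|U_i-p|\le CK^{-1/4}$. With probability tending to one, for all $A$, $p$ and $z$,

$$\sum_id_i^2\le CK^{3/4},\qquad \Big|\sum_{i\in A}(d_i-Ed_i)\Big|+\Big|\sum_{i\in A}(W_{Ai}-1)d_i\Big|\le CK^{3/8}\log K. \tag{4.4}$$

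The first bound follows from DKW. For $\sum(d_i-Ed_i)$, Bernstein's inequality gives failure probability at most $2\exp(-c\log^2K)$ at each $(A,p,z)$. We take a union bound over the windows and a grid of mesh $1/K$, and use the monotonicity of $d_i$ in $z$ and in $p$.

Given the $U_i$, the last sum in (4.4) is a sum of $|A|$ independent, bounded, centered terms with total variance at most $\sum d_i^2$. There are at most $(K+1)^2$ distinct vectors $(d_i)$. So Bernstein's inequality and a union bound apply again.

By (4.4) and [A2],

$$|A|\{\hat G^*_A(z)-p\}=|A|(z-\xi_\theta)\{g_p+O(K^{-1/4})\}-\sqrt K(S_\theta+S^*_\theta)+O(K^{3/8}\log K).$$

Evaluate this at $z=\xi_\theta+\sqrt K(S_\theta+S_\theta^*\pm K^{-1/9})/(|A|g_p)$. For large $K$ the right side has the sign $\pm$, so these two points enclose $\hat\xi^*_\theta$. The same argument without $S_\theta^*$ locates $\hat\xi_\theta$. ∎

We next turn Poisson weights into couplings. Let $(N_{Ai})$ be an array independent of the $U_i$, such that for each $A$ the $N_{Ai}$, $i\in A$, are independent Poisson(1). For each window, list the label $i$ exactly $N_{Ai}$ times. Then *repair* the list to length $|A|$, by deleting entries uniformly at random or adding uniform draws from $A$. Distinct windows are repaired independently. Let $W_{Ai}$ be the resulting counts.

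**Lemma 4.3.** *The repaired weights form a coupling. With probability tending to one, for all windows,*

$$\max_iW_{Ai}\le\log K,\qquad\sum_{i\in A}(W_{Ai}-N_{Ai})^2\le K^{1/2}\log^2K. \tag{4.5}$$

*Proof.* Given its length, the original list in random order consists of independent uniform draws. The repaired counts are therefore multinomial. Each $N_{Ai}$ and each $W_{Ai}$ is at least $r$ with probability at most $1/r!$. So, with probability tending to one, all of them are at most $\log K$. A Poisson tail bound and a union bound show likewise that no list needs more than $K^{1/2}\log K$ changes. ∎

Now fix finitely many indices $\theta_1,\dots,\theta_m$, with windows $A_j$ and levels $p_j$. In all three families, these windows are unions of cells $I_l$ with limiting masses $\lambda_l>0$. In (N) and (L), the cells are the blocks between consecutive distinct endpoints. Let $B$ be the incidence matrix and let $\Gamma_0$ be as in (3.5). Put $Y_{ji}=(W_{A_ji}-1)1(i\in A_j)$ and

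$$M_{nl}=\Big(K^{-1}\sum_{i\in I_l}Y_{ji}Y_{ki}\Big)_{j,k},\qquad \Gamma_n=\sum_lM_{nl},\qquad \Sigma=(p_j\wedge p_k-p_jp_k)_{j,k}.$$

Each diagonal entry of $M_{nl}$ involves one resample only. Lemma 4.3 and the law of large numbers therefore show that, for every coupling,

$$(M_{nl})_{jj}\to\lambda_lb_{jl}\quad\text{in probability}. \tag{4.6}$$

**Lemma 4.4.** *Let $S^*=(S^*_{\theta_j})_j$. For every coupling and every rectangle $Q$,*

$$P^*(S^*\in Q)-E\gamma_{\Sigma\circ\Gamma_n}(Q)\to0\quad\text{in probability}. \tag{4.7}$$

*Proof.* We use the two-copy device of Hoeffding (1952). Let primes refer to an independent copy of the weights, applied to the same data.

Given both sets of weights, $(S^*,S^{*\prime})$ is a sum over $i$ of independent centered vectors. With probability tending to one, these are all $O(K^{-1/2}\log K)$. The diagonal blocks of the covariance matrix are $\Sigma\circ\Gamma_n$ and $\Sigma\circ\Gamma_n'$. The other entries tend to zero in probability, because

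$$E\Big(\sum_iY_{ji}Y'_{ki}\Big)^2\le E\sum_iY_{ji}^2\le K.$$

By (4.6), the variances have positive limits. The boundary of $Q$ is thus null under every limiting Gaussian law. Lindeberg's theorem, applied along subsequences of weight arrays whose covariance matrices converge, gives

$$P(S^*\in Q,\ S^{*\prime}\in Q\mid W,W')-\gamma_{\Sigma\circ\Gamma_n}(Q)\,\gamma_{\Sigma\circ\Gamma_n'}(Q)\to0$$

in probability, and likewise for a single copy. With $q_n=E\gamma_{\Sigma\circ\Gamma_n}(Q)$, the variable $P^*(S^*\in Q)$ therefore has mean $q_n+o(1)$ and second moment $q_n^2+o(1)$. ∎

## 5. PROOFS OF THEOREMS 2.1 THROUGH 2.4

Put $\tilde w(\theta)=w(\theta)g_p\lim|A|/K$. This function is positive and continuous. By Lemma 4.2,

$$T=\sup_\theta|S_\theta|/\tilde w(\theta)+o_P(1).$$

Likewise, $T^*$ equals $(1+o(1))\sup_\theta|S^*_\theta|/\tilde w(\theta)+o_P(1)$.

The sequential empirical process of a Donsker class converges weakly to its Kiefer–Müller process (van der Vaart and Wellner, 1996, Theorem 2.12.1). So $S$ converges weakly to a continuous centered Gaussian process on $\Theta$. Its covariance matrix at finitely many indices is $\Sigma\circ\Gamma_0$.

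Hence $T$ has a limiting d.f. $F$. This is the d.f. of the norm of a nonzero centered Gaussian element of $C(\Theta)$, so it is continuous, and strictly increasing on $(0,\infty)$. Let $F(c_\alpha)=1-\alpha$.

**Lemma 5.1.** *The band is conservative if, for every finite set of indices and every rectangle $Q$,*

$$\limsup E\gamma_{\Sigma\circ\Gamma_n}(Q)\le\gamma_{\Sigma\circ\Gamma_0}(Q). \tag{5.1}$$

*Proof.* Let $0<c<c'<c_\alpha$. The limit process is continuous and $F(c')<1-\alpha$. We can thus choose finitely many indices for which the rectangle $Q$ with half-sides $c'\tilde w(\theta_j)$ satisfies $\gamma_{\Sigma\circ\Gamma_0}(Q)<1-\alpha$. By Lemmas 4.2 and 4.4,

$$P^*(T^*\le c)\le P^*(S^*\in Q)+o_P(1)\le\gamma_{\Sigma\circ\Gamma_0}(Q)+o_P(1).$$

So $P(\hat c>c)\to1$, and $\liminf\pi_n\ge F(c)$. Let $c\uparrow c_\alpha$. ∎

This argument does not require the bootstrap process to be tight.

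**Proof of Theorems 2.1 and 2.2(a).** By (4.6), the distance from $\Gamma_n$ to the compact set of admissible matrices tends to zero in probability. The map $\Gamma\mapsto\gamma_\Gamma(Q)$ is continuous on covariance matrices with positive diagonal. Since $p$ is fixed, $\Sigma\circ\Gamma_n=p(1-p)\Gamma_n$. Thus Lemma 3.1 gives (5.1) whenever $B$ is strongly unimodular. This proves Theorem 2.2(a).

In family (N), the rows of $B$ are nested. A nonsingular submatrix of order $r$ has distinct nonzero rows, which must then contain $1,2,\dots,r$ ones. It can therefore be made triangular. So $B$ is strongly unimodular for every finite set of indices, and Theorem 2.1 follows. ∎

**Proof of Theorem 2.3(a).** The products $Y_{ji}Y_{ki}$, $i\in A_j\cap A_k$, are exchangeable and have bounded second moments. Their average over a cell in $A_j\cap A_k$ therefore differs from their average over all of $A_j\cap A_k$ by $O_P(K^{-1/2})$.

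Consequently $\Gamma_n$ approaches, in probability, the compact set of admissible matrices $\Gamma=\sum_lM_l$ for which

$$(M_l)_{jk}=\lambda_lb_{jl}b_{kl}\,r_{jk}, \tag{5.2}$$

with $r_{jk}$ not depending on $l$.

For such a $\Gamma$, we construct unit vectors $u_j$ in a Hilbert space with $\langle u_j,u_k\rangle=r_{jk}$ whenever $A_j$ and $A_k$ share a cell. This is a simple case of the completion theorem of Grone, Johnson, Sá and Wolkowicz (1984).

Go through the cells from left to right. Among the windows containing cell $l$, those that already have vectors also contain cell $l-1$. Their inner products therefore agree with $M_l/\lambda_l$. Since $M_l/\lambda_l$ is a Gram matrix, we can choose vectors for the new windows so that all its entries are matched.

Let $R$ be the Gram matrix of the $u_j$. Then (5.2) gives $\Sigma\circ\Gamma=R\circ(\Sigma\circ\Gamma_0)$. Inequality (3.4) and continuity now yield (5.1). ∎

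**Proof of Theorems 2.2(b) and 2.3(b).** In both cases we have masses, a Poisson admissible $\Gamma$, a rectangle $Q$ with half-sides $c_j$, and a level satisfying (3.7). For Theorem 2.2(b), use Lemma 3.2 and choose $1-\alpha$ between the two probabilities. For Theorem 2.3(b), use Lemma 3.3 with three consecutive blocks as cells. Rescale so that the masses sum to one.

Give each label in $I_l$ an independent copy of $(N_{jl})_j$, and repair the weights. By (4.5) and the law of large numbers, $\Gamma_n\to\Gamma$ in probability. Choose $w$ so that $\tilde w(\theta_j)=c_j\sqrt{p(1-p)}$.

By Lemmas 4.2 and 4.4, $P^*(T^*\le1)\to\gamma_\Gamma(Q)>1-\alpha$ in probability. Hence $P(\hat c\le1)\to1$, and

$$\limsup\pi_n\le\lim P(T\le1)=\gamma_{\Gamma_0}(Q)<1-\alpha.\qquad∎$$

**Proof of Theorem 2.4.** Take independent Poisson(1) variables $N_i$, put $N_{Ai}=N_i$ for every window, and repair. This coupling is exchangeable. For each finite set of indices, $\Gamma_n\to\Gamma_0$ in probability.

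Apply Hoeffding's inequality given the weights. By (4.5), with probability tending to one,

$$\Big|\sum_{i\in A}(W_{Ai}-N_i)e_i(p)\Big|\le K^{1/4}\log^2K$$

for all windows and all $p$ in a grid of mesh $1/K$. Within a window the differences $W_{Ai}-N_i$ have one sign. Monotonicity therefore extends the bound to all $p$, up to an error $O(1)$.

Thus $S^*_\theta$ is uniformly within $o_P(1)$ of $K^{-1/2}\sum_{i\in A}(N_i-1)e_i(p)$. The latter process is asymptotically equicontinuous, again by the theorem on sequential empirical processes. So $T^*$ can be approximated in probability by maxima over finite sets of indices. Lemma 4.4 gives $P^*(T^*\le c)\to F(c)$ in probability for every $c$. Hence $\hat c\to c_\alpha$ in probability, and $\pi_n\to1-\alpha$.

For independent resampling in (N), fix $c>0$. For each index, the bootstrap probability that its term in (2.2) is at most $c$ has a limit bounded by some $q<1$, which does not depend on the index. Using $m$ distinct indices gives $P^*(T^*\le c)\le q^m+o_P(1)$. Since $m$ is arbitrary, $\hat c\to\infty$ in probability, and $\pi_n\to1$. ∎

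## 6. REMARKS

1. A natural way to obtain one bootstrap sequence for all $k$ is to couple draw by draw. Label the observations by distance from $x_0$. Take independent copies $J_1,J_2,\dots$ of a path $J(k)$ that is independent of the data, with $J(k)$ uniform on $\{1,\dots,k\}$. Use $J_1(k),\dots,J_k(k)$ as the $k$th resample. For $k<l$,
$$E\sum_{i\le k}(W_{ki}-1)(W_{li}-1)\le k\,P\{J(k)=J(l)\}\le k^2/l.$$
The fourth moments of $S^*$ are bounded. So any limit of $(S^*_s,S^*_t)$, $s<t$, has covariance at most $p(1-p)s^2/t$, whereas the Wiener limit requires $p(1-p)s$. The conclusion of Theorem 2.6 of Gangopadhyay and Sen thus fails for every coupling of this kind. By Theorem 2.1, the band is nevertheless conservative.

2. Arbitrary dependence on the responses cannot be allowed in Theorem 2.1. Given the data, one can couple the resamples so that the variables $|\hat\xi^*_t-\hat\xi_t|$ are comonotone. Then $\hat c$ is the largest of the separate critical values. With $w(t)=t^{-1/2}$, the proof of Lemma 4.2 and the normal approximation to the binomial show that $\hat c$ tends to the pointwise critical value. The band then undercovers.

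3. The undercoverage in Theorems 2.2(b) and 2.3(b) is limited. An admissible $\Gamma$ has the same diagonal as $\Gamma_0$ and no larger entries, and $\Sigma$ has nonnegative entries. Slepian's inequality, applied to each side of the band, gives
$$1-\gamma_{\Sigma\circ\Gamma_0}(Q)\le2\{1-\gamma_{\Sigma\circ\Gamma}(Q)\}.$$
The proof of Lemma 5.1 then yields $\liminf\pi_n\ge1-2\alpha$ for every coupling in all three families.

4. The results are first order, and they concern windows of comparable sizes. Theorems 2.1 and 2.2 treat one quantile level. For several levels, we have proved coverage of at least $1-\alpha$ only for exchangeable couplings.
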